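\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\nS}[1]{\|#1\|_\Sigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pen}{pen}
\title{\textbf{The price of variable selection\\ in single component sparse PLS regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
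\maketitle

\begin{abstract}
The prediction bound of Castelli, Gannaz and Marteau for single component sparse partial least squares (sPLS) multiplies the rate $s\ln(p)/n$ by $\varrho/\lambda^2$. Here $\lambda$ is the variance of the first PLS component and $\varrho$ is the spectral radius of the Gram matrix of the $s$ active variables. We determine which parts of this factor are necessary. The whole factor is minimax optimal among estimators that select no inactive variable. For polynomial-time estimators that select at most $s$ variables, $\varrho$ can be removed, but $\lambda^{-2}$ cannot be improved for small $\lambda$ unless $\mathrm{NP}=\mathrm{RP}$. More generally, with a budget of $m$ variables, where $m/s$ is any fixed positive integer, the best polynomial-time factor has order $(1+\lambda)^{-1}+s^2/(m\lambda)^2$. We also find its exact dependence on the bias of the PLS approximation.
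\end{abstract}

\section{Introduction}

Consider the Gaussian linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
with a deterministic design $X\in\RR^{n\times p}$ and a known noise level $\tau>0$. Put $\Sigma=X^TX/n$ and $\sigma=\Sigma\beta$. Single component Partial Least Squares (PLS) regresses $Y$ on one linear combination of the covariates, whose weights estimate $\sigma$. Its sparse version (sPLS) thresholds these weights, so that the component also provides a short list of variables \citep{Chun,Durif}.

An asymptotic theory of PLS prediction in high dimension was developed by \citet{Cook18,Cook19}. Finite sample bounds were obtained by \citet{CGM23} for one component, and by \citet{CGM24} for several components without sparsity. When the support $\J_0$ of $\sigma$ has size $s$, Theorem 4.1 of \citet{CGM23} gives, under a lower bound on the signal and with high probability,
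\begin{equation}\label{eq:CGM}
\frac1n\|X(\hat\beta_{sPLS}-\beta)\|^2\le 2B(\beta)+C\,\frac{\varrho}{\lambda^2}\,\frac{\tau^2s\ln p}{n}.
\end{equation}
Here $B(\beta)$ is the loss of the best multiple of $\sigma$, $\lambda=\sigma^T\Sigma\sigma/\sigma^T\sigma$, and $\varrho$ is the spectral radius of $\Sigma$ restricted to $\J_0$. That paper then bounds $\lambda$ from below by a restricted eigenvalue condition, and regards $\varrho$ as a constant.

For collinear data, however, $\varrho$ may be of order $s$ and $\lambda$ may be small. We therefore ask \emph{what the factor $\varrho/\lambda^2$ pays for}. Besides predicting, sPLS runs in polynomial time and, with high probability, uses only variables of $\J_0$. We compute the best factor that can replace $\varrho/\lambda^2$ in \eqref{eq:CGM} under requirements of this kind. Up to absolute constants, and in the ranges specified in the theorems, the answer is as follows.

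\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Requirement on the estimator & Optimal factor & \\
\midrule
None, or at most $s$ variables & $(1+\lambda)^{-1}$ & Proposition \ref{prop:free}\\
No variable outside $\J_0$ & $\varrho/\lambda^2$ & Theorems \ref{th:spls} and \ref{th:false}\\
At most $m\ge s$ variables, polynomial time & $(1+\lambda)^{-1}+s^2/(m\lambda)^2$ & Theorems \ref{th:upper} and \ref{th:hard}\\
\bottomrule
\end{tabular}
\end{center}

The last two lines are our main results. The second line is attained by sPLS itself, and we show that no signal condition is needed for this. The third is attained by a new procedure. For $m=s$, it satisfies \eqref{eq:CGM} with $\max(\lambda^{-1},\lambda^{-2})$ in place of $\varrho/\lambda^2$. The matching lower bound assumes only $\mathrm{NP}\ne\mathrm{RP}$. When the bias vanishes, the exponent $2$ in the third line drops to $1$, and we describe the whole transition.

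The closest computational lower bound is due to \citet{ZWJ}. For $s$-sparse $\beta$ and a restricted eigenvalue $\gamma$, they obtain a risk of order at least $\gamma^{-2}\tau^2s^{1-\epsilon}\ln(p)/n$ for efficient $s$-sparse estimators, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. \citet{FKT} prove hardness for larger supports. \citet{LMW} relate the support size needed in sparse least squares to the restricted condition number, under a small-set expansion hypothesis. These results do not cover our model, where the target is a multiple of a sparse vector $\sigma$ whose coordinates are observed directly, up to noise. On the statistical side, \citet{Song} study the conflict between minimax estimation and the absence of false discoveries, and find that the two are incompatible at nearly linear sparsity. The conflict found here comes from the design, and occurs for $s\le p^{1/3}$.

Section \ref{s:overview} sets up the problem. Section \ref{s:false} treats estimators without false selection, and Section \ref{s:budget} treats estimators with a budget of variables. All proofs are in the Appendix.

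We write $\|\cdot\|$ for the Euclidean norm of $\RR^n$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms of coefficient vectors. The size of the support of $b$ is $\|b\|_0$, the line it spans is $[b]$, and $\nS{b}^2=b^T\Sigma b$. The vector $b_S$ agrees with $b$ on $S$ and vanishes elsewhere. The principal submatrix of $\Sigma$ on $S$ is $\Sigma_S$, and $\rho(\cdot)$ is the spectral radius. The letters $c,C,p_0$ denote positive absolute constants. Estimators may be randomised.

\section{A short overview of the problem}\label{s:overview}

\subsection{The sparse PLS estimator and its oracle}

All designs in this paper satisfy the following normalisation.

\textbf{Assumption A.1.} $\Sigma_{jj}=1$ for every $j$.

Fix $\delta\in(0,1/2)$ and let $\hat\sigma=X^TY/n$. The sPLS estimator of \citet{CGM23} is
\[
\hat\beta_{sPLS}=\frac{\tilde\sigma^T\hat\sigma}{\tilde\sigma^T\Sigma\tilde\sigma}\,\tilde\sigma,\qquad
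\tilde\sigma_j=\sgn(\hat\sigma_j)(|\hat\sigma_j|-\mu)_+,\qquad
\mu=2\tau\sqrt{\frac2n\ln\frac{2p}{\delta}},
\]
with the value $0$ if the denominator vanishes. The prediction loss is $\LL(b)=\nS{b-\beta}^2$. For $\sigma\neq0$, define
\[
\lambda(\beta)=\frac{\nS{\sigma}^2}{\|\sigma\|_2^2},\qquad
\bar\beta=\frac{\sigma}{\lambda(\beta)},\qquad
B(\beta)=\LL(\bar\beta)=\min_{b\in[\sigma]}\LL(b).
\]
Since $\sigma$ lies in the range of $\Sigma$, the number $\lambda(\beta)$ is at least the smallest positive eigenvalue of $\Sigma$. Moreover,
\begin{equation}\label{eq:basic}
\lambda(\beta)\le\rho(\Sigma_{\J_0})\le|\J_0|,\qquad
\LL(0)=B(\beta)+\frac{\|\sigma\|_2^2}{\lambda(\beta)}.
\end{equation}
By the first inequality, the factor $\max(\varrho/\lambda^2,1/\lambda)$ of \citet{CGM23} equals the one in \eqref{eq:CGM}. We use the classes
\[
\Theta_X(s,\lambda,\varrho)=\{\beta:\ 1\le|\J_0|\le s,\ \lambda(\beta)\ge\lambda,\ \rho(\Sigma_{\J_0})\le\varrho\},
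\]
and write $\Theta_X(s,\lambda)$ when the last constraint is dropped. The vector $\beta$ itself may be dense. Our aim is to find the smallest $F$ for which an estimator can guarantee, on such a class,
\[
\LL(\hat\beta)\le2B(\beta)+Fv,\qquad\text{where}\quad v=\frac{\tau^2s}{n}\ln\frac p\delta .
\]
The lower bounds allow any constant $A\ge1$ in place of $2$.

\subsection{The unconstrained benchmark}

The following statement is our point of comparison. For $\lambda\le1$, it expresses the classical rate of sparse regression \citep{RWY}.

\begin{proposition}\label{prop:free}
Let $0<\lambda\le s\le p$.
\begin{enumerate}
\item[(i)] For every design there is an estimator with $\|\hat\beta\|_0\le s$ such that, for all $\beta\in\Theta_X(s,\lambda)$, we have $\LL(\hat\beta)\le2B(\beta)+Cv/(1+\lambda)$ with probability at least $1-\delta$.
\item[(ii)] If $n\ge p\ge\max(s^3,1/\delta,p_0)$, there is a design on which every estimator satisfies $\PP_\beta\big(\LL(\hat\beta)\le cv/(1+\lambda)\big)\le1/4$ for some $\beta\in\Theta_X(s,\lambda)$ with $B(\beta)=0$.
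\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{p:free}.

\section{Estimation without false selection}\label{s:false}

\subsection{Non-asymptotic upper and lower bounds}

A false selection is a nonzero coefficient outside $\J_0$, that is, on a variable which the oracle $\bar\beta$ does not use. We first remove the signal condition (Assumption A.2 of \citealp{CGM23}) from \eqref{eq:CGM}.

\begin{theorem}\label{th:spls}
For every design and every $\beta\in\Theta_X(s,\lambda,\varrho)$, with probability at least $1-\delta$,
\[
\supp(\hat\beta_{sPLS})\subset\J_0\qquad\text{and}\qquad
\LL(\hat\beta_{sPLS})\le2B(\beta)+144\,\frac{\varrho}{\lambda^2}\,v .
\]
\end{theorem}

No estimator improves on this pair of guarantees, whatever its running time.

\begin{theorem}\label{th:false}
For each $A\ge1$ there is $c_A>0$ with the following property. Let $\lambda>0$, $4\lceil2\lambda\rceil\le\varrho\le s$ and $n\ge p\ge\max(s^3,1/\delta,p_0)$. Then there is a design $X$ such that every estimator satisfies
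\[
\inf_{\beta\in\Theta_X(s,\lambda,\varrho)}
\PP_\beta\Big(\supp(\hat\beta)\subset\J_0\ \text{ and }\ \LL(\hat\beta)\le AB(\beta)+c_A\frac{\varrho}{\lambda^2}\,v\Big)\le\frac14 .
\]
\end{theorem}

The proofs are in Appendices \ref{p:spls} and \ref{p:false}.

\subsection{Discussion}

We always have $\max(1,\lambda(\beta))\le\rho(\Sigma_{\J_0})\le|\J_0|$. Theorem \ref{th:false} thus covers the possible values of $\varrho$, up to a constant at the lower end. It shows in particular that $\varrho$ is not an artefact of the analysis of sPLS. For $\lambda=1$ and $\varrho=s$, avoiding false selections costs $\tau^2s^2\ln(p)/n$, which is $s$ times the benchmark.

The lower bound uses two kinds of active variables. A few strong ones fix the value of $\lambda$. The others have covariances $\sigma_j$ of order $\tau\sqrt{\ln(p)/n}$, below the detection level, and cannot be told apart from many inactive near-copies. The oracle gives them coefficients $\sigma_j/\lambda$, so omitting them can cost $\varrho v/\lambda^2$. An estimator that accepts false selections can use the near-copies instead. The next section shows how well such substitutes can be found in polynomial time.

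\section{Estimation with a budget of variables}\label{s:budget}

\subsection{A corrected sparse PLS procedure}

Let $m\le p$ be the number of variables allowed. Start from a weight vector $w$ supported on a set $S$ of size $k\le m$, and let $Q_w$ be the orthogonal projection onto $w^\perp$. For $\ell>0$, we correct $w$ by minimising
\begin{equation}\label{eq:Phi}
\Phi(b)=\nS{b}^2-2w^Tb+\ell\|Q_wb\|_2^2+\pen(b),\qquad
\pen(b)=\frac{8\|b_{S^c}\|_1^2}{m-k}.
\end{equation}
When $k=m$, the penalty stands for the constraint $b_{S^c}=0$. This is a variant of the elastic net \citep{Zou}, centred on the line $[w]$. If $Xw\ne0$, then $\Sigma+\ell Q_w$ is positive definite and $\Phi$ has a unique minimiser $\hat b$. We then put
\begin{equation}\label{eq:d}
d(w,S,\ell)=\hat b_S+\mathrm{Round}_{m-k}(\hat b_{S^c}),
\end{equation}
where $\mathrm{Round}_N$ is the greedy $N$-term approximation of Lemma \ref{lem:maurey}, and $\mathrm{Round}_0(0)=0$. If $Xw=0$, we put $d(w,S,\ell)=0$. In both cases $\|d\|_0\le m$.

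Algorithm \ref{algo} computes several such directions and regresses on one of them. It uses the familiar device of adding and subtracting independent noise to get two independent copies of the data (see \citealp{Rasines}). Below, $I$ is an integer such that $2^{-I}p$ is at most the smallest positive eigenvalue of $\Sigma$. Ties are broken in a fixed order.

\begin{algorithm}[ht]
\caption{Corrected sparse PLS with $m$ variables}\label{algo}
\begin{algorithmic}
\State Draw $\varepsilon'\sim\mathcal N_n(0,\tau^2I_n)$. Set $\hat\sigma'=X^T(Y+\varepsilon')/n$ and $Y''=Y-\varepsilon'$.
\For{$0\le i\le I$, \ $a\in\{p,p/2,\dots,2^{-i}p\}\cup\{\infty\}$, \ $0\le k\le m$}
\State $y=(\Sigma+aI_p)^{-1}\hat\sigma'$, or $y=\hat\sigma'$ if $a=\infty$ \hfill(pilot weights)
\State $S=$ the indices of the $k$ largest $|y_j|$ \hfill(thresholding)
\State $d=d(y_S,S,2^{-i}p)$ \hfill(correction)
\State $b_{i,a,k}=$ a minimiser of $\|Y''-Xb\|$ over $b\in[d]$ \hfill(regression on one component)
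\EndFor
\State Return the vector $\hat\beta_m=b_{i,a,k}$ minimising $\|Y''-Xb_{i,a,k}\|^2+64\tau^2i$.
\end{algorithmic}
\end{algorithm}

The procedure requires no knowledge of $s$, $\lambda$, $B(\beta)$ or $\delta$.

\begin{theorem}\label{th:upper}
Let $s\le m\le p$, $\lambda>0$ and $\omega=s/(m\lambda)$. We have $\|\hat\beta_m\|_0\le m$. For every design and every $\beta\in\Theta_X(s,\lambda)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\LL(\hat\beta_m)\le2B(\beta)+Cv\left[\frac1{1+\lambda}+\min\Big\{\omega^2,\ \omega\sqrt{1+B(\beta)/v}\Big\}\right].
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{p:upper}.

\subsection{A computational lower bound}

We discretise the data as in \citet{ZWJ} and \citet{MaWu}. A polynomial-time estimator is a randomised algorithm that receives rational $X$ and $\tau$, the sparsity parameters, and $Y$ rounded to polynomially many binary digits. It halts in time polynomial in the length of this input.

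Algorithm \ref{algo} is of this type. The integer $I$ can be taken polynomial in the length of $X$, and the minimisation of \eqref{eq:Phi} is a rational convex quadratic program, which is solvable exactly in polynomial time \citep{KTK}. We analyse the algorithm without rounding. Rounding the two copies of $Y$ keeps them independent and perturbs the deviation bounds \eqref{eq:dev1} and \eqref{eq:dev2} by an exponentially small amount, which only affects $C$.

\begin{theorem}\label{th:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$. For each $A\ge1$ there is $c_A>0$, depending on $A$ only, with the following property. Fix an integer $D\ge1$, a rational $\lambda\in(0,\frac1{2D}]$ and $r\in[0,\infty]$, and put $\omega=1/(D\lambda)$. No polynomial-time estimator satisfies
\begin{equation}\label{eq:hard}
\PP_\beta\Big(\|\hat\beta\|_0\le Ds\ \text{ and }\ \LL(\hat\beta)\le AB(\beta)+c_Av\min\big\{\omega^2,\omega\sqrt{1+r}\big\}\Big)\ge\frac12
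\end{equation}
for all sufficiently large $s$, all rational $\tau$ and $X$ with $p\le s^4$ and $\Sigma\succeq\frac\lambda2I_p$, and all $\beta\in\Theta_X(s,\lambda,5)$ with $B(\beta)\le rv$.
\end{theorem}

The proof is given in Appendix \ref{p:hard}. It hides a solution of a Label Cover instance in the weak active variables described in Section \ref{s:false}. Since these are statistically invisible, the data can be simulated without knowing the solution.

\subsection{Discussion}

If $\lambda>1/(2D)$, then $\omega^2\le8/(1+\lambda)$, and Proposition \ref{prop:free}(ii) already matches \eqref{eq:upper}. Hence, for $m=Ds$ and in the worst case over designs, the best polynomial-time factor on $\{\beta\in\Theta_X(s,\lambda):B(\beta)\le rv\}$ has order
\begin{equation}\label{eq:rate}
\frac1{1+\lambda}+\min\left\{\Big(\frac{s}{m\lambda}\Big)^2,\ \frac{s}{m\lambda}\sqrt{1+r}\right\},
\end{equation}
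unless $\mathrm{NP}=\mathrm{RP}$. The constants do not depend on $\lambda$, $r$ or $m/s$. We note three consequences for small $\lambda$.

First, take $m=s$ and $r=\infty$. When $\varrho$ is bounded, sPLS is optimal among all polynomial-time estimators using $s$ variables. The hard instances satisfy all three assumptions of \citet{CGM23}, with restricted eigenvalue constant $\phi=2/\lambda$. Thus the factor $\phi^2$ contained in the constants of their Corollary 4.2 and Theorem 4.3 is necessary. The obstacle is computational, since exhaustive search avoids it.

Second, take $r=0$. In the hard instances $\beta$ is then a sparse eigenvector of $\Sigma$, as in the one-component model of \citet{Cook18}. The optimal factor for $m=s$ is $1/\lambda$. This is also a lower bound for ordinary sparse regression. Compared with \citet{ZWJ}, it has $s$ in place of $s^{1-\epsilon}$ and covers every fixed integer $m/s$. Their bound, over a larger class of signals, has a higher power of the inverse eigenvalue and a stronger normalisation of the design. Neither result contains the other.

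Third, a budget of order $s/\lambda$ variables is necessary and sufficient to reach the benchmark of Proposition \ref{prop:free} in polynomial time.

\section{Conclusion}

The factor $\varrho/\lambda^2$ is the statistical price of making no false selection. Once false selections are allowed, $\varrho$ disappears, and what remains above the benchmark is the computational price \eqref{eq:rate} of a short list of variables. Our lower bounds concern worst-case designs, constructed with $n\ge p\ge s^3$, and Theorem \ref{th:hard} keeps $m/s$ fixed as $s$ grows. We have not treated an unknown noise level or several components.

\appendix

\section{Technical results: the upper bounds}

In this appendix and the next, we take $s=|\J_0|$, $\lambda=\lambda(\beta)$ and $\varrho=\rho(\Sigma_{\J_0})$. This is enough, because the claimed bounds are nondecreasing in $s$ and $\varrho$ and nonincreasing in $\lambda$. We write $B=B(\beta)$.

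\subsection{Rounding and thresholding}

The first lemma is Maurey's argument \citep{Pisier}, in a greedy form of the type used by \citet{Jones}.

\begin{lemma}\label{lem:maurey}
Let $h\in\RR^p$ and $N\ge1$. Choose $z_1,\dots,z_N$ successively in $\{\pm\|h\|_1e_j:j\le p\}$, with $z_t$ minimising $\nS{\sum_{t'\le t}(z_{t'}-h)}$. Then $\mathrm{Round}_N(h)=N^{-1}\sum_tz_t$ has at most $N$ nonzero coordinates, and
\[
\nS{\mathrm{Round}_N(h)-h}^2\le\|h\|_1^2/N .
\]
\end{lemma}

\begin{proof}
For $h\ne0$, let $Z=\sgn(h_j)\|h\|_1e_j$ with probability $|h_j|/\|h\|_1$. Then $\EE Z=h$, and Assumption A.1 gives $\EE\nS{x+Z-h}^2\le\nS{x}^2+\|h\|_1^2$ for every $x$. Each greedy step therefore increases the squared seminorm by at most $\|h\|_1^2$.
\end{proof}

The next lemma finds a threshold that leaves enough of the budget for the correction, even when $m=s$.

\begin{lemma}\label{lem:thresh}
Let $m\ge s$ and $y=\sigma+y'+y''$. Let $S_k$ be the set of indices of the $k$ largest $|y_j|$. There is $k\le s$ such that $\Delta=\|y_{S_k}-\sigma\|_2^2$ satisfies $\Delta\le18\|y'\|_2^2+36s\|y''\|_\infty^2$ and
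\begin{equation}\label{eq:l1}
\|\sigma_{S_k^c}\|_1^2\le2(m-k)\frac sm\,\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $U=\J_0\cup S_s$ and $e=\|y_U-\sigma\|_2$, so that $e^2\le2\|y'\|_2^2+4s\|y''\|_\infty^2$. Let $f=|S_s\setminus\J_0|=|\J_0\setminus S_s|$ and $k=s-f$. We have $\|y_{S_s\setminus\J_0}\|_2\le e$. The sets $S_s\setminus S_k$ and $U\setminus S_s$ also have $f$ elements. By the ordering of the $|y_j|$, the norm of $y$ on each of them is at most $\|y_{S_s\setminus\J_0}\|_2$. Hence $\sqrt\Delta\le3e$.

The vector $\sigma_{S_k^c}$ has at most $2f$ nonzero coordinates and squared norm at most $\Delta$. So $\|\sigma_{S_k^c}\|_1^2\le2f\Delta$. Finally, $f\le s\le m$ gives $fm\le s(m-s+f)=s(m-k)$.
\end{proof}

\subsection{Control of the corrected direction}

\begin{lemma}\label{lem:correct}
Let $w$ be supported on a set $S_k$ of size $k\le m$, and put $\Delta=\|w-\sigma\|_2^2$. Assume \eqref{eq:l1} and $\lambda\le\ell\le2\lambda$. Then $d=d(w,S_k,\ell)$ satisfies
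\[
\min\{\LL(0),\LL(d)\}\le\frac98B+100(1+\omega)\frac\Delta\lambda .
\]
\end{lemma}

\begin{proof}
If $\|\sigma\|_2^2\le9\Delta$ or $\|\sigma\|_2^2\le\lambda B/8$, the bound holds for $\LL(0)$ by \eqref{eq:basic}. Suppose that neither inequality holds. Then
\[
\|w\|_2\ge\tfrac23\|\sigma\|_2>2\sqrt\Delta,\qquad \nS{\beta}^2=\LL(0)\le9\|\sigma\|_2^2/\lambda .
\]
For any $x$, we have $w^Tx=\beta^T\Sigma x+(w-\sigma)^Tx$, and so
\[
\|x\|_2\le\|Q_wx\|_2+\frac{|w^Tx|}{\|w\|_2}
\le\|Q_wx\|_2+\frac{9}{2\sqrt\lambda}\nS{x}+\frac12\|x\|_2 .
\]
Rearranging, and using the Cauchy--Schwarz inequality and $\ell\ge\lambda$, we get
\begin{equation}\label{eq:coercive}
\lambda\|x\|_2^2\le85\big(\nS{x}^2+\ell\|Q_wx\|_2^2\big).
\end{equation}
In particular $Xw\neq0$. Now take $x=\hat b-\bar\beta$. Since $\pen$ is convex and $\hat b$ minimises $\Phi$, \eqref{eq:coercive} gives $\Phi(\hat b)+\lambda\|x\|_2^2/85\le\Phi(\bar\beta)$. We also have
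\[
\Phi(b)=\LL(b)-\LL(0)-2(w-\sigma)^Tb+\ell\|Q_wb\|_2^2+\pen(b).
\]
Consequently,
\[
\LL(\hat b)+\pen(\hat b)\le B+\ell\|Q_w\bar\beta\|_2^2+\pen(\bar\beta)+2\sqrt\Delta\,\|x\|_2-\frac{\lambda}{85}\|x\|_2^2 .
\]
Since $Q_w\bar\beta=Q_w(\sigma-w)/\lambda$, the second term on the right is at most $2\Delta/\lambda$. The third is at most $16\omega\Delta/\lambda$ by \eqref{eq:l1}. The last two add up to at most $85\Delta/\lambda$. Lemma \ref{lem:maurey} then yields
\[
\LL(d)\le\frac98\LL(\hat b)+9\nS{d-\hat b}^2\le\frac98\big(\LL(\hat b)+\pen(\hat b)\big)
\le\frac98\Big(B+(87+16\omega)\frac\Delta\lambda\Big).\qedhere
\]
\end{proof}

\section{Proof of the upper bounds}

\subsection{Proof of Theorem \ref{th:spls}}\label{p:spls}

The event $\|\hat\sigma-\sigma\|_\infty\le\mu/2$ has probability at least $1-\delta$, and we work on it. If $\tilde\sigma_j\ne0$, then $\sigma_j$ has the sign of $\tilde\sigma_j$, and $|\sigma_j|\ge|\tilde\sigma_j|+\mu/2$. Hence $\supp(\tilde\sigma)\subset\J_0$, $\|\tilde\sigma\|_2\le\|\sigma\|_2$, and
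\begin{equation}\label{eq:noise}
|\tilde\sigma^T(\hat\sigma-\sigma)|\le\frac\mu2\|\tilde\sigma\|_1\le\tilde\sigma^T\sigma .
\end{equation}
Also $\|\tilde\sigma-\sigma\|_\infty\le3\mu/2$, so $\nS{\tilde\sigma-\sigma}^2\le\frac94\varrho s\mu^2$. If $\tilde\sigma\ne0$, then $\nS{\tilde\sigma}>0$ by \eqref{eq:noise}, and
\begin{equation}\label{eq:line}
\LL(\hat\beta_{sPLS})=\min_{b\in[\tilde\sigma]}\LL(b)+\frac{(\tilde\sigma^T(\hat\sigma-\sigma))^2}{\nS{\tilde\sigma}^2},
\qquad
\min_{b\in[\tilde\sigma]}\LL(b)=\LL(0)-\frac{(\tilde\sigma^T\sigma)^2}{\nS{\tilde\sigma}^2}.
\end{equation}
It follows that $\LL(\hat\beta_{sPLS})\le\LL(0)$, which also holds when $\tilde\sigma=0$.

\emph{Low signal case.} If $\nS{\sigma}^2\le9\varrho s\mu^2$, then $\LL(0)\le B+9\varrho s\mu^2/\lambda^2$ by \eqref{eq:basic}.

\emph{High signal case.} Otherwise $\nS{\tilde\sigma}^2\ge\nS{\sigma}^2/4=\lambda\|\sigma\|_2^2/4$. By \eqref{eq:noise}, we have $(\tilde\sigma^T(\hat\sigma-\sigma))^2\le s\mu^2\|\sigma\|_2^2/4$. Taking $b=\tilde\sigma/\lambda$ in \eqref{eq:line} gives
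\[
\LL(\hat\beta_{sPLS})\le2B+\frac92\frac{\varrho s\mu^2}{\lambda^2}+\frac{s\mu^2}{\lambda}.
\]
In both cases we conclude with $\lambda\le\varrho$ and $s\mu^2\le16v$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{p:upper}

Put $a_0=\lambda\sqrt{1+B/v}$ and
\[
\Gamma=\frac{v}{\lambda}\min(1,a_0)=\min\big\{v/\lambda,\ \sqrt{v(v+B)}\big\}.
\]
Let $\ell=2^{-i^*}p$ be the smallest point of the grid $\{2^{-i}p:0\le i\le I\}$ which is at least $\lambda$. Then $\ell<2\lambda$.

\subsubsection*{Existence of a good direction}

Multiplying the pilot $y$ by a positive number multiplies $d$ by the same number, and leaves $[d]$ unchanged. We may therefore rescale $y$ in the analysis.

If $a_0\ge1$, take $a=\infty$ and $y=\hat\sigma'$. This vector has mean $\sigma$, and its coordinates have variance $2\tau^2/n$. Put $\alpha=1$.

If $a_0<1$, let $a$ be the smallest grid point which is at least $a_0$. Then $\ell\le a<2a_0$. Put $\alpha=a$ and $y=(a+\lambda)(\Sigma+aI_p)^{-1}\hat\sigma'$. We have
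\[
\EE y-\sigma=(\Sigma+aI_p)^{-1}(\lambda\sigma-\Sigma\sigma)=\lambda(\Sigma+aI_p)^{-1}\Sigma(\beta-\bar\beta).
\]
Since $x/(x+a)^2\le1/(4a)$ for $x\ge0$,
\[
\|\EE y-\sigma\|_2^2\le\frac{\lambda^2B}{4a}\le\frac{a_0v}4,\qquad
\mathrm{Cov}(y)\preceq\frac{2\tau^2}n\frac{(a+\lambda)^2}{4a}I_p\preceq\frac{2\tau^2a}{n}I_p .
\]

In both cases, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:dev1}
s\|y-\EE y\|_\infty^2\le\frac{4\alpha\tau^2s}{n}\ln\frac{4p}\delta\le12\alpha v .
\end{equation}
On this event, Lemma \ref{lem:thresh} provides $k$ with \eqref{eq:l1} and $\Delta\le C\lambda\Gamma$. By Lemma \ref{lem:correct}, the line computed at $(i^*,a,k)$ contains a vector $b^*$, depending on the data only through $\hat\sigma'$, such that
\begin{equation}\label{eq:bstar}
\LL(b^*)\le\tfrac98B+C(1+\omega)\Gamma .
\end{equation}

\subsubsection*{Choice of the direction}

The noise $\varepsilon''=Y''-X\beta\sim\mathcal N_n(0,2\tau^2I_n)$ is independent of $\hat\sigma'$. Condition on $\hat\sigma'$, and let $P_{i,a,k}$ be the projection onto the span of $Xb^*$ and of the vector $Xd$ computed at $(i,a,k)$. There are at most $2p(i+2)$ triples with first entry $i$. Moreover $\PP(\chi_2^2>2x)=e^{-x}$ and $\sum_{i\ge0}(i+2)e^{-i}<5$. So, with probability at least $1-\delta/2$, all triples satisfy
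\begin{equation}\label{eq:dev2}
\|P_{i,a,k}\,\varepsilon''\|^2\le4\tau^2(i+x_0),\qquad x_0=\ln(20p/\delta).
\end{equation}
Let $\hat\imath$ be the selected value of $i$, and put $\xi^2=4\tau^2(\hat\imath+x_0)/n$. Comparing the selection criterion at $\hat\beta_m$ with its value at $b^*$, we obtain
\begin{align*}
\LL(\hat\beta_m)&\le\LL(b^*)+2\xi\Big(\LL(\hat\beta_m)^{1/2}+\LL(b^*)^{1/2}\Big)+\frac{64\tau^2}{n}(i^*-\hat\imath)\\
&\le\frac98\LL(b^*)+\frac18\LL(\hat\beta_m)+\frac{64\tau^2}n(i^*+x_0).
\end{align*}
Since $1/(p\lambda)\le\omega$, we have $i^*\le\log_2(p/\lambda)\le2\log_2p+\omega$. Since $\lambda\le s$, we have $\Gamma\ge v/s=\tau^2\ln(p/\delta)/n$. The last term is thus at most $C(1+\omega)\Gamma$. With \eqref{eq:bstar} and $\frac97\cdot\frac98<\frac32$, this gives
\begin{equation}\label{eq:32}
\LL(\hat\beta_m)\le\tfrac32B+C(1+\omega)\Gamma .
\end{equation}

\subsubsection*{End of the proof}

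If $\lambda\ge1$, then $\omega\le1$ and $\Gamma\le2v/(1+\lambda)$, so \eqref{eq:upper} follows. If $\lambda<1$, we use $K\Gamma\le(v+B)/2+K^2v/2$, which holds for all $K>0$. With $K=C(1+\omega)$, \eqref{eq:32} gives the bound $2B+C'v(1+\omega^2)$. With $K=C$, it gives $2B+C'v(1+\omega\sqrt{1+B/v})$. The smaller of these two bounds implies \eqref{eq:upper}. \qed

\section{Technical results: the lower bounds}

\subsection{Two elementary facts}

\begin{lemma}\label{lem:guess}
Let $P_i=\mathcal N_n(f_i,\tau^2I_n)$ for $0\le i\le R$, with $\|f_i-f_0\|^2\le\frac{\tau^2}{12}\ln R$. If $i$ is uniform on $\{1,\dots,R\}$ and $Y\sim P_i$, then any rule based on $Y$ finds $i$ with probability at most $R^{-5/8}$.
\end{lemma}

\begin{proof}
We have $\int(dP_i/dP_0)^4dP_0=\exp(6\|f_i-f_0\|^2/\tau^2)\le R^{1/2}$. Let $E_i$ be the event that the rule answers $i$. H\"older's inequality gives $P_i(E_i)\le R^{1/8}P_0(E_i)^{3/4}$. The $E_i$ are disjoint, so the average of $P_0(E_i)^{3/4}$ is at most $R^{-3/4}$ by concavity.
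\end{proof}

\begin{lemma}\label{lem:repeat}
Repeat each column of a design $q$ times, and share each coefficient of $\beta$ equally among the repetitions. Then append columns orthogonal to the previous ones, with zero coefficients. This preserves $X\beta$ and $B(\beta)$, and multiplies $|\J_0|$, $\lambda(\beta)$ and $\rho(\Sigma_{\J_0})$ by $q$. Any estimator for the new design yields one for the old design whose loss is no larger, and which makes no false selection whenever the former makes none.
\end{lemma}

\begin{proof}
On the repeated columns, $\Sigma$ becomes $\Sigma\otimes\one_q\one_q^T$ and $\sigma$ becomes $\sigma\otimes\one_q$. The other coordinates of $\sigma$ vanish, and $X\sigma$ is multiplied by $q$. For the last claim, add up the estimated coefficients of the repetitions of each column, and discard the appended columns.
\end{proof}

\subsection{Designs with hidden active variables}\label{s:hide}

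Let $\T$ be a finite set, let $N\ge1$ and $R\ge N^2$ be integers, and let $0<\lambda\le1/2$ and $\lambda\le a\le3/4$. Let $G(x,\gamma)$ be a positive semidefinite quadratic form on $\RR^\T\times\RR$ such that
\[
G(e_t,0)=1\quad(t\in\T),\qquad G(0,1)\le N^2 .
\]
Define
\[
M=\frac N\lambda,\qquad \lambda_0=\lambda-\frac{(a-\lambda)N}{2M^2},\qquad
\vartheta=1-\lambda_0-\frac{(1-a)G(0,1)}{4M^2}.
\]
Since $0\le\lambda-\lambda_0\le\lambda^2/2$, we have
\begin{equation}\label{eq:param}
\lambda_0\ge\frac{3\lambda}4,\qquad\frac{\lambda-\lambda_0}{\lambda_0}\le\frac\lambda a,\qquad
\lambda_0M^2\ge N^2,\qquad0\le\vartheta\le1-\lambda_0 .
\end{equation}
The design has $R$ variables for each $t\in\T$, and two strong variables. For a coefficient vector $b=(h,b_+,b_-)$, with $h\in\RR^{\T\times\{1,\dots,R\}}$, put $x(b)_t=\sum_ih_{t,i}$ and $\gamma(b)=(b_++b_-)/(2M)$. The Gram matrix is defined by
\begin{equation}\label{eq:design}
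\nS{b}^2=a\|h\|_2^2+\lambda_0(b_+^2+b_-^2)+\vartheta(b_+-b_-)^2+(1-a)\,G\big(x(b),\gamma(b)\big).
\end{equation}
It satisfies Assumption A.1, and
\begin{equation}\label{eq:order}
\Sigma\succeq\mathrm{diag}(aI,\lambda_0I_2)\succeq\tfrac\lambda2I .
\end{equation}

Call $T\subset\T$ a \emph{solution} if $|T|=N$ and $G(\one_T,1)=0$. For such a set, let $\rho_T\le N$ be the largest eigenvalue of $G(\cdot,0)$ on $\RR^T$. For $\ii\in\{1,\dots,R\}^T$, let $z^\ii$ be the indicator vector of $\{(t,i_t):t\in T\}$. Set
\[
\beta^\ii=\lambda\Sigma^{-1}(z^\ii,M,M),\qquad\beta^0=\lambda\Sigma^{-1}(0,M,M).
\]
Note that $\Sigma$ and $\beta^0$ are defined without reference to a solution.

\begin{proposition}\label{prop:hide}
Let $T$ be a solution.
\begin{enumerate}
\item[(i)] For $\beta=\beta^\ii$, we have $|\J_0|=N+2$, $\lambda(\beta)=\lambda$, $B(\beta)\le(a-\lambda)N$ and $\rho(\Sigma_{\J_0})\le\rho_T+3$.
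\item[(ii)] For $\beta=\beta^\ii$ and every $b$,
\[
\LL(b)+B(\beta)\ge N^2(\gamma(b)-1)^2+\tfrac18G\big(x(b),\gamma(b)\big).
\]
\item[(iii)] Suppose that $\eta:=n\lambda^2/(a\tau^2)\le\frac1{12}\ln R$. Draw $\ii$ uniformly, and then $Y\sim\PP_{\beta^\ii}$. The law of $Y$ is within total variation distance $R^{-1/8}$ of $\PP_{\beta^0}$. Any rule based on $Y$ outputs an element of $\supp(z^\ii)$ with probability at most $R^{-1/8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\zeta=(z^\ii,M,M)$, so that $\sigma=\lambda\zeta$. The last two forms in \eqref{eq:design} are positive semidefinite and vanish at $\zeta$. Therefore $\Sigma\zeta=(az^\ii,\lambda_0M,\lambda_0M)$. The choice of $\lambda_0$ gives $\zeta^T\Sigma\zeta=\lambda\|\zeta\|_2^2$. Hence $\lambda(\beta)=\lambda$ and $\bar\beta=\zeta$. By \eqref{eq:order} and \eqref{eq:param},
\begin{align*}
B(\beta)=(\Sigma\zeta-\lambda\zeta)^T\Sigma^{-1}(\Sigma\zeta-\lambda\zeta)
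&\le\frac{(a-\lambda)^2N}{a}+\frac{2(\lambda-\lambda_0)^2M^2}{\lambda_0}\\
&=(a-\lambda)N\Big(1-\frac\lambda a+\frac{\lambda-\lambda_0}{\lambda_0}\Big)\le(a-\lambda)N .
\end{align*}
Now let $b$ be supported on $\J_0$, and write $x=x(b)$ and $\gamma=\gamma(b)$. The first three terms of \eqref{eq:design} add up to at most $2\|b\|_2^2$. Moreover,
\[
G(x,\gamma)=G(x-\gamma\one_T,0)\le\rho_T\big(\|h\|_2+\sqrt N|\gamma|\big)^2
\le\rho_T\Big(1+\frac N{2M^2}\Big)\|b\|_2^2\le(\rho_T+1)\|b\|_2^2 .
\]

(ii) We have $2\LL(b)+2B(\beta)\ge\nS{b-\zeta}^2$. Evaluate \eqref{eq:design} at $b-\zeta$. Its second term is at least $2\lambda_0M^2(\gamma(b)-1)^2$, and its last term equals $(1-a)G(x(b),\gamma(b))$. Conclude with \eqref{eq:param} and $a\le3/4$.

(iii) We use the second moment method of sparse signal detection \citep{Ingster}. Let $z,z'$ be independent copies of $(z^\ii,0,0)$, with mean $\bar z$. The vectors $z-\bar z$ and $z'-\bar z$ are orthogonal to $\bar z$. They are annihilated by $x(\cdot)$, so they lie in the eigenspace of $\Sigma$ for the eigenvalue $a$. With \eqref{eq:order}, this gives
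\[
z^T\Sigma^{-1}z'=\bar z^T\Sigma^{-1}\bar z+\frac{(z-\bar z)^T(z'-\bar z)}a\le\frac{z^Tz'}a .
\]
The variable $z^Tz'$ is binomial with parameters $N$ and $1/R$. So the $\chi^2$ divergence of the law of $Y$ from $\PP_{\beta^0}$ satisfies
\[
1+\chi^2=\EE\exp\Big(\frac{n\lambda^2}{\tau^2}z^T\Sigma^{-1}z'\Big)\le\Big(1+\frac{e^\eta}R\Big)^N\le\exp(R^{-5/12})\le1+2R^{-5/12}.
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}\le R^{-1/8}$.

Finally, fix $t\in T$ and condition on the indices $i_{t'}$, $t'\ne t$. Deleting the entry $j=(t,i_t)$ from $z^\ii$ moves $X\beta^\ii$ by a vector of squared norm $n\lambda^2(\Sigma^{-1})_{jj}\le\eta\tau^2$. The resulting mean does not depend on $i_t$. By Lemma \ref{lem:guess}, a rule outputs $(t,i_t)$ with probability at most $R^{-5/8}$. Sum over the $N\le R^{1/2}$ elements of $T$.
\end{proof}

\subsection{A quadratic form from Label Cover}\label{s:label}

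A Label Cover instance consists of a bipartite multigraph without isolated vertices, and of a map $\pi_{e,u}$ from $\{1,\dots,q\}$ to itself for each edge $e$ and each endpoint $u$ of $e$. A labelling $(l_u)$ satisfies $e=uu'$ if $\pi_{e,u}(l_u)=\pi_{e,u'}(l_{u'})$. The value of the instance is the largest fraction of edges satisfied by a labelling. We use the following consequence of the PCP theorem \citep{ALMSS} and of parallel repetition \citep{Raz}: \emph{for every $\epsilon>0$ there is $q$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\epsilon$.} The use of Label Cover for sparse linear problems goes back to \citet{ABSS}.

We first make the graph regular. Replace each vertex $u$ by $\deg u$ copies. Replace each edge $uu'$ by all edges between copies of $u$ and copies of $u'$, with the same maps and with weight $\alpha_e=1/(\deg u\,\deg u')$. The weighted value is unchanged, as one sees by choosing a random copy of each vertex. Every vertex now has weighted degree $1$. If there are $N$ vertices, the total weight is $N/2$.

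Let $\T$ be the set of pairs (vertex, label). For $x\in\RR^\T$, let $x_u\in\RR^q$ be the block of the vertex $u$. Let $\Pi_{e,u}$ be the linear map sending the $l$-th basis vector of $\RR^q$ to the $\pi_{e,u}(l)$-th one. Define
\begin{equation}\label{eq:G}
G(x,\gamma)=\frac12\sum_u(\one_q^Tx_u-\gamma)^2+\frac12\sum_{e=uu'}\alpha_e\|\Pi_{e,u}x_u-\Pi_{e,u'}x_{u'}\|_2^2 .
\end{equation}
Then $G(e_t,0)=1$ for all $t$, and $G(0,1)=N/2$.

\begin{lemma}\label{lem:label}
If the value is $1$, there is a solution $T$ with $\rho_T\le3/2$. If the value is at most $2^{-10}D^{-2}$, where $D\ge1$, then
\[
G(x,\gamma)\ge2^{-9}\gamma^2N/D\qquad\text{whenever }\|x\|_0\le2DN .
\]
\end{lemma}

\begin{proof}
For a labelling that satisfies all edges, $T=\{(u,l_u)\}$ is a solution. For $x$ supported on $T$, the two terms of $G(x,0)$ are at most $\frac12\|x\|_2^2$ and $\|x\|_2^2$.

For the second claim, we may assume $\gamma=1$ by homogeneity. If at least $N/8$ vertices have $\one_q^Tx_u<1/2$, then $G(x,1)\ge N/64$ and we are done. Otherwise, call $u$ good if $\one_q^Tx_u\ge1/2$ and $\|x_u\|_0\le16D$. At most $N/4$ vertices are not good. So the edges joining two good vertices have total weight at least $N/4$.

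Let $W$ be the total weight of those among them for which $\Pi_{e,u}x_u$ and $\Pi_{e,u'}x_{u'}$ have intersecting supports. Give each good vertex an independent uniform label in $\supp(x_u)$. Each edge counted in $W$ is satisfied with probability at least $(16D)^{-2}$. Hence $W\le(16D)^2\,2^{-10}D^{-2}N/2=N/8$.

The remaining edges between good vertices have weight at least $N/8$. On each of them, the two projected vectors are orthogonal. Each vector has at most $16D$ nonzero coordinates, with sum at least $1/2$, so its squared norm is at least $1/(64D)$. Therefore $G(x,1)\ge\frac12\cdot\frac N8\cdot\frac1{32D}$.
\end{proof}

\section{Proof of the lower bounds}

\subsection{Proof of Theorem \ref{th:false}}\label{p:false}

Put $c_1=1/(32(A+1))$ and
\[
q=\lceil2\lambda\rceil,\quad s'=\lfloor s/q\rfloor,\quad g=\lfloor\varrho/q\rfloor-3,\quad
N=g\lfloor(s'-2)/g\rfloor,\quad R=\lfloor p/s\rfloor .
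\]
The hypotheses give $1\le g\le N\le s'-2$, $g\ge\varrho/(5q)$ and $N\ge s/(8q)$. For $p_0$ large enough, they also give $R\ge\max(N^2,\sqrt p,4^8)$. Divide a set $\T$ of size $N$ into groups $H$ of size $g$, and let
\[
G(x,\gamma)=\sum_H\Big(\sum_{t\in H}x_t-g\gamma\Big)^2 .
\]
Then $G(0,\gamma)=Ng\gamma^2$, and $T=\T$ is a solution with $\rho_T=g$.

Use the design \eqref{eq:design} with $\lambda/q$ in place of $\lambda$, and with $a=\lambda/q+c_1$. It has $NR+2\le p/q$ columns. Lemma \ref{lem:repeat} turns it into an $n\times p$ design $X$, for which the images of the $\beta^\ii$ belong to $\Theta_X(s,\lambda,\varrho)$ by Proposition \ref{prop:hide}(i). By the same lemma, it suffices to consider estimators for the smaller design. The statement is invariant under a common rescaling of $\beta$ and $\tau$, so we may assume that $\eta=n\lambda^2/(q^2a\tau^2)$ equals $\frac1{12}\ln R$.

Draw $\ii$ uniformly and write $\hat\beta=(\hat h,\hat b_+,\hat b_-)$. Apply Proposition \ref{prop:hide}(iii) to the rule that outputs the first nonzero coordinate of $\hat h$. The probability that $\hat h\ne0$ and $\supp(\hat\beta)\subset\J_0$ is at most $R^{-1/8}\le1/4$.

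If $\hat h=0$, Proposition \ref{prop:hide}(i) and (ii) give, with $\gamma=\gamma(\hat\beta)$,
\[
\LL(\hat\beta)-AB(\beta^\ii)\ge\frac{Ng}8\big((\gamma-1)^2+\gamma^2\big)-(A+1)c_1N\ge\frac{Ng}{32}.
\]
On the other hand, $\ln(p/\delta)\le4\ln R=48\eta$, and so
\[
\frac{\varrho}{\lambda^2}v=\frac{\varrho s}{q^2a}\,\frac{\ln(p/\delta)}{\eta}\le\frac{1920}{c_1}Ng .
\]
With $c_A=2^{-16}c_1$, the loss inequality of the theorem therefore fails whenever $\hat h=0$. The event in the theorem has probability at most $1/4$ on average over $\ii$, and hence for some $\ii$. \qed

\subsection{Proof of Theorem \ref{th:hard}}\label{p:hard}

Suppose that a polynomial-time estimator satisfies \eqref{eq:hard}, with
\[
c_1=\frac{2^{-16}}{A+1},\qquad c_A=2^{-24}c_1 .
\]
Put $\kappa=\lfloor\min\{\sqrt{1+r},\,1+c_1\omega\}\rfloor$ and $a=\kappa\lambda$. Then
\begin{equation}\label{eq:kappa}
0\le a-\lambda\le\frac{c_1}D,\qquad\kappa(\kappa-1)\le r,\qquad\min\{\omega,\sqrt{1+r}\}\le\frac{2\kappa}{c_1}.
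\end{equation}
We use the estimator to solve Label Cover with $\epsilon=2^{-10}D^{-2}$.

\subsubsection*{The reduction}

Take an instance, regularised as in Appendix \ref{s:label}, with $N$ vertices. By taking disjoint copies, we may assume that $N$ exceeds any fixed constant. Form the matrix \eqref{eq:design} from \eqref{eq:G}, with $R=N^2$. It has order $p=qN^3+2$. Put $s=N+2$, so that $p\le s^4$ for large $N$.

A rational design with this Gram matrix can be computed in polynomial time. Indeed, Gaussian elimination writes $\Sigma$ as a positive rational combination of matrices $yy^T$ with $y$ rational. Each coefficient $j/j'=jj'/j'^2$ is a short sum of rational squares, by the binary expansion of $jj'$, as in \citet[Lemma 3.2]{LMW}. This gives $\Sigma=Z^TZ$ with $Z$ rational. Add zero rows until their total number $n$ is a perfect square, and take $X=\sqrt n\,Z$.

Choose a rational $\tau$ for which $\eta=n\lambda^2/(a\tau^2)$ lies in $[\frac1{12}\ln N,\frac16\ln N]$. For large $N$, we have $\eta\le\ln(p/\delta)\le48\eta$ and $s\le2N$. Therefore
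\begin{equation}\label{eq:v}
N\lambda/\kappa\le v\le96N\lambda/\kappa .
\end{equation}
Sample the rounded observation from $\PP_{\beta^0}$, up to total variation error $1/20$. This takes polynomial time. Run the estimator, and accept if and only if
\begin{equation}\label{eq:accept}
\|\hat\beta\|_0\le Ds\qquad\text{and}\qquad G\big(x(\hat\beta),\gamma(\hat\beta)\big)<2^{-9}\gamma(\hat\beta)^2N/D .
\end{equation}

\subsubsection*{Instances of value at most $\epsilon$}

Since $\|x(\hat\beta)\|_0\le\|\hat\beta\|_0$ and $Ds\le2DN$, Lemma \ref{lem:label} shows that we never accept.

\subsubsection*{Instances of value one}

Take the solution $T$ of Lemma \ref{lem:label}. By Proposition \ref{prop:hide}(i), every $\beta^\ii$ belongs to $\Theta_X(s,\lambda,5)$. By \eqref{eq:kappa} and \eqref{eq:v},
\[
B(\beta^\ii)\le N\lambda(\kappa-1)\le\min\{rv,\ c_1N/D\},\qquad
v\min\{\omega^2,\omega\sqrt{1+r}\}\le\frac{192}{c_1}\frac ND .
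\]
In particular, \eqref{eq:hard} applies to each $\beta^\ii$. On its event, Proposition \ref{prop:hide}(ii) gives, with $x=x(\hat\beta)$ and $\gamma=\gamma(\hat\beta)$,
\[
N^2(\gamma-1)^2+\frac18G(x,\gamma)\le\Big((A+1)c_1+\frac{192c_A}{c_1}\Big)\frac ND\le2^{-15}\frac ND .
\]
Thus $\gamma\ge1/2$ and $G(x,\gamma)\le2^{-12}N/D\le2^{-10}\gamma^2N/D$, so \eqref{eq:accept} holds. The acceptance event does not involve $\ii$, and it has probability at least $1/2$ under every $\PP_{\beta^\ii}$. By Proposition \ref{prop:hide}(iii), the reduction accepts with probability at least $1/2-R^{-1/8}-1/20\ge1/3$.

\subsubsection*{End of the proof}

We have solved an NP-hard problem in randomised polynomial time with one-sided error. This contradicts $\mathrm{NP}\ne\mathrm{RP}$. \qed

For these instances, $\sigma^T\Sigma\sigma\ge2\lambda^3M^2=2\lambda N^2$, whereas $\rho(\Sigma_{\J_0})v\le480\lambda N$. So the signal condition of \citet{CGM23} holds for large $N$. Their restricted eigenvalue condition follows from \eqref{eq:order}.

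\subsection{Proof of Proposition \ref{prop:free}}\label{p:free}

(i) For $\lambda\ge1$, apply Theorem \ref{th:upper} with $m=s$. For $\lambda<1$, let $\hat\beta$ minimise $\|Y-Xb\|$ subject to $\|b\|_0\le s$. Let $n\xi^2$ be the largest squared norm of the projection of $\varepsilon$ onto the span of at most $2s$ columns. The $\chi^2$ tail bound and a union bound give $\xi^2\le Cv$ with probability at least $1-\delta$. Comparison with $\bar\beta$ gives $\LL(\hat\beta)-B(\beta)\le2\xi\big(\LL(\hat\beta)^{1/2}+B(\beta)^{1/2}\big)$. Hence $\LL(\hat\beta)\le2B(\beta)+8\xi^2$.

(ii) Put $q=\lceil\lambda\rceil$, $N=\lfloor s/q\rfloor$ and $R=\lfloor p/s\rfloor\ge\sqrt p$. By Lemma \ref{lem:repeat}, it suffices to treat $N$-sparse vectors $\beta$ with $\Sigma=I_{NR}$. These have $\lambda(\beta)=1$ and $B(\beta)=0$. Divide the coordinates into $N$ groups of size $R$. In each group, independently, give one uniformly chosen coordinate the value $\theta$, where $\theta^2=\tau^2\ln(R)/(12n)$. Guess this coordinate as the one where $\hat\beta$ is largest. Each wrong guess contributes at least $\theta^2/2$ to the loss. By Lemma \ref{lem:guess} and Markov's inequality, at least half of the guesses are wrong with probability at least $1-2R^{-5/8}\ge3/4$. On that event,
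\[
\LL(\hat\beta)\ge\frac{N\theta^2}4\ge\frac{v}{384(1+\lambda)},
\]
and the claim holds with $c=1/400$. \qed

\end{document}
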